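# Counterfactual Q-Learning and Algorithmic Market Making: Competitive or Loss-making Prices?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the counterfactual-updating market maker of Guarino, Jehiel and Symons-Hicks (2026) with a constant learning rate, no experimentation, and price-inelastic noise traders. If the price grid is sufficiently fine and orders are sufficiently rare, one such algorithm drives the long-run average ask arbitrarily close to the bottom of the grid, whatever its rivals do. The bottom may be arbitrarily close to the lowest asset value. Counterfactual updating is then strictly dominated by basic Q-learning. Prices also collapse in any fixed market in which sufficiently many dealers all use the algorithm. For vanishing learning rates, fine grids, rare orders, and asks capped at the highest asset value, we determine exactly the limit price set by a fixed number of these algorithms. It is competitive if and only if the learning rate times the logarithm of the number of prices tends to zero.

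## 1 Introduction

Does an algorithm that learns from the quotes it did not post end up pricing competitively? Guarino, Jehiel and Symons-Hicks (2026), henceforth GJS, address this question in the market of Glosten and Milgrom (1985). They show that basic Q-learning abandons every quote that can produce a loss, so that asks end up at or above the highest asset value, $v_H$. They then let the algorithm update unchosen quotes whenever the market outcome reveals their payoff. They conclude that this counterfactual updating yields competitive prices, and that its adoption by all firms is always an equilibrium.

The two pricing results rest on different assumptions. The loss-free result uses a constant learning rate, whereas the competitive result uses rates that decline to zero. GJS argue informally that small constant rates behave similarly, and their main simulations use a constant rate. We ask how far the competitive result can be extended in this direction. Throughout, we use their updating rules and their market with price-inelastic noise traders, with a constant learning rate $\lambda$ and no experimentation.

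Our first result is a mirror image of loss-free pricing. Let $J$ be the number of admissible asks and $p$ the probability that a buyer arrives in a period. If at least one dealer uses counterfactual updating, the long-run average market ask exceeds the lowest admissible ask by at most a constant times $(\log J)/J+pJ$. This holds for every $\lambda\in(0,1)$, every positive weight $\rho$ on counterfactual payoffs, and arbitrary rivals. The lowest ask can be placed just above the lowest asset value, $v_L$, where a sale can gain almost nothing. Hence no constant learning rate is small enough to deliver competitive prices in all markets.

Our second result locates the boundary. Let $\lambda\to0$ with $J\ge\lambda^{-3}$ and $p\le J^{-2}$, cap asks at $v_H$, and let a fixed number of dealers all use counterfactual updating. The ask then concentrates at an explicit function of $\theta=\lim\rho\lambda\log J$. This function equals the competitive ask at $\theta=0$ and decreases continuously to the bottom of the grid.

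Our third result needs neither a fine grid nor rare orders. In any fixed market with $N$ counterfactual-updating dealers, the ask is at the bottom of the grid on all but a fraction $N^{-1+o(1)}$ of days.

These results reverse the incentives to adopt the algorithm. With a sufficiently fine grid and sufficiently rare orders, basic Q-learning is strictly dominant for any number of firms, so the unique equilibrium has loss-free prices. In any fixed market, universal adoption of counterfactual updating is not an equilibrium when firms are sufficiently numerous.

Our work relates to a literature in which counterfactual information restores competition. Asker et al. (2024) obtain this conclusion for synchronous updating in a Bertrand model. Banchio and Mantegazza (2022) trace algorithmic collusion to differences in the speed at which actions are updated, and show that equal speeds lead to undominated play. Xu and Zhao (2026) prove that, in Bertrand-style games with deterministic payoffs, synchronous updating has the Nash state as its only recurrent class. Tran and Yu (2026) find in simulations that counterfactual updates remove the bias that a constant learning rate induces in a single trader. Unequal updating speeds also drive our results. Combined with random payoffs, however, they produce prices far below cost, which to our knowledge has not been established for this kind of algorithm.

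The loss-free result builds on Sarin and Vahid (1999) and is related to the hot stove effect of Denrell and March (2001). Denrell (2007) observes that information about forgone payoffs increases risk taking. In our setting, partial information of this kind moves the algorithm from one extreme to the other.

Section 2 describes the model. Sections 3–5 establish the three pricing results. Section 6 studies the choice of algorithm, and Section 7 concludes.

## 2 The Model

### 2.1 The Market

Days $d=1,2,\dots$ are independent. Each day the asset is worth $v_H$ with probability $\delta\in(0,1)$ and $v_L<v_H$ otherwise, and one trader is drawn. With probability $\mu\in(0,1)$ the trader knows the value and buys if the ask does not exceed it. Otherwise the trader is a noise trader, who buys with probability $\eta/2>0$ and sells with probability $\eta/2$, regardless of prices.

There are $N$ dealers, who choose asks from an evenly spaced grid $\alpha_1<\dots<\alpha_J$ with tick $\Delta$. The market ask $a^d$ is the lowest quote, and ties for an order are broken uniformly at random.

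We say that there is an *arrival* if the trader is a noise buyer, or is informed and the value is $v_H$. The probability of an arrival, and the probability of $v_L$ given an arrival, are

$$p=\mu\delta+\frac{(1-\mu)\eta}{2},\qquad g=\frac{(1-\delta)(1-\mu)\eta}{2p}.$$

The competitive ask is $a^C=gv_L+(1-g)v_H$. We assume

$$v_L<\alpha_1<a^C,\qquad \alpha_J\ge v_H .$$

A sale therefore requires an arrival. Every arrival produces a sale, unless the buyer is informed and $a^d>v_H$.

Bids lie on a grid of $J$ points satisfying the mirror-image conditions. Neither side of the market then affects the other, and we state the pricing results for asks only.

When we vary $p$, we multiply $\mu$ and $(1-\mu)\eta$ by a common factor. This leaves $g$ and the competitive quotes unchanged. A small $p$ describes algorithms that revise their quotes many times between orders.

### 2.2 The Algorithms

An algorithmic market maker (AMM) holds a value $q(\alpha)$ for each ask and quotes an ask with the highest value. Fix $\lambda\in(0,1)$ and $\rho\in(0,1]$, and write

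$$h=\rho\lambda,\qquad \beta=1-h,\qquad \kappa=1-\lambda\le\beta,\qquad m=\alpha_1-v_L .$$

A basic AMM (B-AMM) replaces the value $q$ of its own quote with $\kappa q+\lambda\pi$, where $\pi$ is its realized profit, and changes nothing else.

A counterfactual-updating AMM (CF-AMM) follows equations (20)–(35) of GJS. If its quote is $a_i$, the market ask is $a$, and the asset value is $v$, these equations amount to four rules.

- **(U1)** For $\alpha<a$, the value $q(\alpha)$ becomes $\beta q(\alpha)+h(\alpha-v)$ if some dealer sells. Otherwise it is unchanged.
- **(U2)** If the AMM itself sells, $q(a)$ becomes $\kappa q(a)+\lambda(a-v)$. The values of higher asks are unchanged.
- **(U3)** If it does not sell, $q(a_i)$ is multiplied by $\kappa$. Every other $q(\alpha)$ with $\alpha\ge a$ is multiplied by $\beta$, except in case (U4).
- **(U4)** If a rival sells and $a_i>a$, then $q(a)$ becomes $\beta q(a)+hy$. Here $y$ is the point closest to $q(a)$ in the interval with endpoints $(a-v)/N$ and $(a-v)/2$.

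The proof of Proposition 3 in GJS treats asks below the market as receiving a zero payoff on days without a sale. Their updating rules leave these values unchanged, as in (U1). We analyze the rules as stated.

Initial values lie in $[0,R]$, where $R\ge\alpha_J-v_L$. Under either algorithm it follows by induction that

$$\min\{0,\alpha-v_H\}\le q(\alpha)\le R. \tag{1}$$

In particular $q(\alpha_J)\ge0$, so an ask with a negative value is never quoted.

For a bounded process $\xi^d$, write

$$\overline E[\xi]=\limsup_{D\to\infty}\frac1D\sum_{d\le D}E[\xi^d],$$

and define $\overline P$ in the same way for events.

The pricing proofs use the initial values only through (1), which experimentation preserves. Our results therefore also hold when the experimentation probabilities are summable, as in the baseline simulations of GJS. To see this, condition on there being no experiment after a late date.

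## 3 The Gain-free Pricing Result

In this section one dealer is a CF-AMM. Its rivals, if there are any, may choose asks on the grid in any way that does not anticipate the current or future traders and asset values.

**Proposition 1.** *There is a constant $C$, depending only on $\lambda,\rho,g,v_L,v_H,\alpha_1,\alpha_J$ and $R$, such that, for any number and behavior of rivals,*

$$\overline E[a-\alpha_1]\le C\left(\frac{\log J}{J}+pJ\right).$$

The proof compares the rate at which the CF-AMM discards asks with the rate at which it takes them up again. For this purpose we *mark* certain asks. Initially none is marked, and marks change only at the end of a day with an arrival. If the market ask on that day is $a$, then:

- asks above $a$ keep their status;
- $a$ becomes unmarked;
- an ask below $a$ is marked if and only if its updated value is at least $hm$.

Let $\ell^d$ be the number of asks below $a^d$ that are marked at the start of day $d$. Define

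$$\vartheta=\min\Big\{\kappa,\frac{hm}{R}\Big\},\qquad A_1=\frac{\log\kappa}{\log\beta}-1,\qquad A_2=1+\frac{\log\vartheta}{\log\beta}.$$

**Lemma 1.** $\overline E[\ell]\le A_1(1+\log J)+A_2\,pJ^2$.

*Proof.* We first show that every marked ask $\alpha$ satisfies

$$q(\alpha)>0\quad\text{and}\quad q(\alpha)\ge\vartheta\, q(\alpha')\ \text{ for all }\alpha'>\alpha. \tag{2}$$

This holds when the mark is set, since $hm\ge\vartheta R$. Consider a day over which the mark is carried, so that there is no arrival or $\alpha>a^d$.

If the AMM sells, the values in (2) do not change. Otherwise each is multiplied by $1$, $\beta$ or $\kappa$. If $\alpha$ is not the AMM's quote, its factor is at least that of every higher ask. If $\alpha$ is the quote, it had the highest value and its factor is $\kappa\ge\vartheta$. In each case (2) is preserved.

Divide the first $D$ days into *spells*, each ending with an arrival or on day $D$. The set of marked asks is constant within a spell. Divide each spell into *segments* as follows. The first segment ends on the last day on which the AMM posts its highest quote of the spell, and the procedure is repeated on the remaining days. There are at most $J$ segments, and in each the AMM's last quote is its highest.

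Fix $k\ge1$. If fewer than $k$ asks are marked, no day of the spell has $\ell^d\ge k$. Otherwise let $z$ be the $k$-th lowest marked ask, so that $\ell^d\ge k$ exactly when $a^d>z$.

Take a segment of length $n$ with last quote $\alpha^*$. If $\alpha^*\le z$, it has no day with $a^d>z$. Suppose $\alpha^*>z$, and let $u$ be the number of such days among its first $n-1$ days, none of which has an arrival. One of the $k$ lowest marked asks, say $\alpha$, is the AMM's quote on at most $n/k$ of these $n-1$ days.

On each of the $n-1$ days, $q(\alpha^*)$ is multiplied by at most $\beta$. In contrast, $q(\alpha)$ is unchanged on the $u$ days with $a^d>z$. On the remaining days it is multiplied by $\kappa$ if quoted and by at least $\beta$ if not. Let $q$ and $q'$ denote values at the start of the segment's first and last days. Since $\alpha^*$ is quoted on the last day, (2) gives $q'(\alpha^*)>0$, hence $q(\alpha^*)>0$, and

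$$\beta^{n-1}q(\alpha^*)\ge q'(\alpha^*)\ge q'(\alpha)\ge\beta^{n-1-u}(\kappa/\beta)^{n/k}\,\vartheta\, q(\alpha^*).$$

Taking logarithms yields $u+1\le A_1n/k+A_2$.

A spell of length $t$ therefore contains at most $A_1t/k+A_2J$ days with $\ell^d\ge k$. Summing over $k\le J$, the total of $\ell^d$ over the spell is at most $A_1t(1+\log J)+A_2J^2$. The expected number of spells is at most $pD+1$, and the lemma follows. □

Let $V_1,V_2,\dots$ be independent, each equal to $v_L$ with probability $g$ and to $v_H$ otherwise. Define

$$X_0=v_H,\qquad X_k=\beta X_{k-1}+hV_k. \tag{3}$$

For $x\in[\alpha_1,v_H)$, let $\tau$ be the first $k$ with $X_k\le x$, and let $T(x)=E[\tau]$. This expectation is finite, because a fixed number of consecutive draws of $v_L$ takes the process below $x$ from any state.

**Lemma 2.** *For every $x\in[\alpha_1,v_H)$,*

$$\overline E[(a-x)^+]\le\Delta+\frac{8\,T(x)\,\Delta}{g}\,\big(2+\overline E[\ell]\big).$$

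*Proof.* Fix a grid point $\alpha\ge x$. A *test* of $\alpha$ is a day with an arrival and $a^d>\alpha$. Quotes are set before the trader is drawn, so the asset values at successive tests are distributed as $V_1,V_2,\dots$. If there are finitely many tests, we complete the sequence with independent draws.

Group the tests into consecutive blocks of $K=\lceil2T(x)\rceil+1\le4T(x)$. Run (3) afresh on the values in each block. Call the block *lucky* if $\tau\le K-1$ and $V_{\tau+1}=v_L$. By Markov's inequality, a block that has just begun is lucky with conditional probability at least $g/2$.

Consider a completed lucky block with no arrival at $a^d=\alpha$ between its first and last tests. Between tests, $q(\alpha)$ is only multiplied by factors in $(0,1]$. We claim that, just before test $k+1$,

$$q(\alpha)\ge\min\{0,x-X_k\},\qquad k=0,\dots,\tau .$$

For $k=0$ this follows from (1). Suppose it holds for some $k<\tau$, so that $x-X_k<0$. If test $k+1$ produces a sale, (U1) gives a new value of at least $x-X_{k+1}$. If it does not, the asset value is $v_H$. Then $X_{k+1}\ge X_k$ and $q(\alpha)$ is unchanged, so the same bound holds. Shrinking towards zero between tests preserves the claim.

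Thus $q(\alpha)\ge0$ before test $\tau+1$. That test is a sale with asset value $v_L$, so it leaves $q(\alpha)\ge hm$ and marks $\alpha$.

We now count over all $\alpha\ge x$. On an arrival day, let $r^d$ be the number of asks below $a^d$ that end the day marked. The total number of marks changes by at least $r^d-\ell^d-1$ and never exceeds $J$. Hence

$$\sum r^d\le J+\sum(\ell^d+1),$$

where the sums run over arrival days up to $D$.

Each completed lucky block accounts either for one unit of some $r^d$ or for one arrival at its own ask. No unit or arrival is used twice, and each ask has at most one unfinished block. The number of lucky blocks begun by day $D$ is therefore at most $2J+\sum(\ell^d+2)$.

Let $n^d$ be the number of grid points in $[x,a^d)$. An arrival on day $d$ is independent of $(n^d,\ell^d)$ and generates $n^d$ tests. Taking expectations,

$$\frac{g}{2K}\,p\sum_{d\le D}E[n^d]\le2J+p\sum_{d\le D}E[\ell^d+2].$$

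Divide by $pD$, let $D\to\infty$, and use $(a^d-x)^+\le\Delta(n^d+1)$. □

*Proof of Proposition 1.* Combine the lemmas with $x=\alpha_1$. The quantities $T(\alpha_1)$, $A_1$ and $A_2$ do not depend on $J$, $p$ or $N$, and $\Delta\le2(\alpha_J-\alpha_1)/J$. □

The mechanism is an asymmetry between good and bad news. Between orders, the values of the market ask and of higher asks decay, while those of lower asks are frozen. The AMM therefore slides towards the lowest ask that still looks profitable. A favorable streak makes a whole interval of low asks look profitable at once. A loss can discredit only asks at or below the market, and by Lemma 1 few of those are still in contention. Prices thus fall by intervals and recover by ticks. On a fine grid, the next favorable streak comes before the recovery has gone far.

## 4 Results for Small Learning Rates

A smaller learning rate makes sufficiently favorable streaks rarer, while a finer grid prolongs their effect. To state the exact trade-off, define

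$$\Lambda(u)=\log\big(ge^{-uv_L}+(1-g)e^{-uv_H}\big),\qquad \Psi(s)=\int_0^s\frac{\Lambda(u)}{u}\,du,$$

$$I(x)=\sup_{s\in\mathbb R}\{-sx-\Psi(s)\}.$$

The function $\Psi$ is smooth and $\Psi'(0)=-a^C$, so the convex, lower semicontinuous function $I$ vanishes only at $a^C$. It is finite on $(v_L,v_H)$, because $\Psi'$ increases from $-v_H$ to $-v_L$. Moreover $I(v_L)=\infty$, because $-v_L-\Psi'(s)\sim s^{-1}\log(1/g)$ as $s\to\infty$.

Hence $I$ is a continuous decreasing bijection from $(v_L,a^C]$ to $[0,\infty)$. Using this branch, set

$$a^*(\theta)=\max\{\alpha_1,I^{-1}(\theta)\},\qquad a^*(\infty)=\alpha_1 .$$

**Proposition 2.** *Fix $N\ge1$, $\rho$, $g$, $v_L$, $v_H$, $\alpha_1$ and $R$. Suppose that $\alpha_J=v_H$ and that all dealers are CF-AMMs. Along any sequence of markets with*

$$\lambda\to0,\qquad J\ge\lambda^{-3},\qquad p\le J^{-2},\qquad\rho\lambda\log J\to\theta\in[0,\infty],$$

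*we have $\overline E\,|a-a^*(\theta)|\to0$. In particular, the limit price is competitive if and only if $\theta=0$.*

*Proof.* Let $M=\lceil h^{-3/2}\rceil$, so that $\beta^M\to0$. For every real $s$,

$$h\log E\big[e^{-sX_M/h}\big]=-s\beta^Mv_H+h\sum_{k<M}\Lambda(s\beta^k)\longrightarrow\Psi(s),$$

since the last term is a Riemann sum for $\Psi(s)$ with nodes $s\beta^k$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) states that, when such a limit is finite and differentiable on $\mathbb R$, a large deviation principle holds with speed $1/h$ and the conjugate rate function, here $I$. Thus

$$h\log P(X_M\le x)\to-I(x)\qquad\text{for }x\in(v_L,a^C). \tag{4}$$

*Upper bound.* The process (3) is monotone in its starting point and never exceeds $v_H$, so $T(x)\le M/P(X_M\le x)$. Along the sequence, $A_1$ is bounded and $A_2=O(h^{-1}\log(1/h))$. Lemmas 1 and 2 give

$$\overline E[(a-x)^+]=O\left(\frac{M}{P(X_M\le x)}\cdot\frac{\log J+h^{-1}\log(1/h)}{J}\right). \tag{5}$$

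If $\theta=0$, take $x\in(a^C,v_H)$. Then $P(X_M\le x)\to1$ by Chebyshev's inequality, and (5) vanishes because $J\ge\lambda^{-3}$. If $\theta>0$, take $x\in(a^*(\theta),a^C)$. Then $I(x)<\theta$, and (5) vanishes by (4). In both cases $x$ can be arbitrarily close to $a^*(\theta)$.

*Lower bound.* There is nothing to prove if $a^*(\theta)=\alpha_1$. Otherwise fix $\alpha_1\le x<x'<a^*(\theta)$, so that $I(x')>\theta$. It suffices to show that $\overline P(a\le x)\to0$.

Since $\alpha_J=v_H$, every arrival produces a sale. Let $F$ be the lowest ask to which some dealer assigns a non-negative value. The market ask is at least $F$. Let $G$ count the grid points that are below $F$ and at most $x$. When $G$ takes its largest possible value, the market ask exceeds $x$. Days without an arrival preserve signs and so leave $G$ unchanged.

*Step 1: raising $G$.* Put $\varepsilon=h(v_H-x)/2$ and $n_0=\lceil\lambda^{-1}\log(R/\varepsilon)\rceil$. After $Jn_0$ days without an arrival, all values are at most $\varepsilon$. Indeed, each such day multiplies each dealer's highest value by $\kappa$, and $n_0$ such multiplications bring any value to $\varepsilon$ or below.

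Call an arrival a *slow loss* if it follows at least $Jn_0$ days without an arrival and the asset value is $v_H$. Since $pJn_0\to0$, an arrival is a slow loss with probability tending to $1-g$.

A slow loss never lowers $G$, by (U1). Suppose one occurs when $F\le x$. If $a>F$, every dealer's value at $F$ becomes negative. If $a=F$, the seller's value at $F$ turns negative, and negative values of other dealers stay negative by (U3) and (U4). Hence $N$ consecutive slow losses raise $G$, unless it is already maximal.

*Step 2: keeping $G$.* Starting after a given arrival, let $Y_0=0$ and $Y_k=\beta Y_{k-1}+h(x-V_k)$, where $V_k$ is the asset value at the $k$-th subsequent arrival. Consider the asks counted by $G$ at the start. As long as $Y_1,\dots,Y_k\le0$, induction using (U1) shows that these asks stay below the market and that all their values are strictly below $Y_k$. So $G$ does not fall below its starting level.

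Let $\gamma=(a^C-x)^2/(v_H-v_L)^2$. We have $\sum_{i<k}\beta^{2i}\le\sum_{i<k}\beta^i$ and $\sum_{i<k}\beta^i\ge\frac12\min\{k,1/h\}$. Hoeffding's inequality therefore gives

$$P(Y_k>0)\le e^{-\gamma\min\{k,1/h\}}.$$

For some fixed $k_0$ and all small $h$, these probabilities sum to at most $1/2$ over $k_0<k\le M$. Conditioning the first $k_0$ asset values to equal $v_H$ only lowers $Y$. Consequently,

$$P(Y_1,\dots,Y_M\le0)\ge(1-g)^{k_0}/2 .$$

*Step 3: combining the steps.* Take a window of $H=\lceil J/h\rceil(N+M)$ consecutive arrivals and split it into blocks of $N+M$. A block is *successful* if it begins with $N$ slow losses and the process $Y$ started after them stays non-positive for $M$ arrivals. Blocks succeed independently, with probability bounded away from zero. With probability tending to one, at least $J$ succeed.

Moreover, $h\log H\to\theta<I(x')$. By (4) and a union bound, with probability tending to one every run of $M$ consecutive arrivals in the window gives $X_M>x'$. On this event, any process $Y$ started in the window satisfies, for $k>M$ and small $h$,

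$$Y_k=x-X_M+\beta^M(Y_{k-M}+v_H-x)\le x-x'+\beta^M(v_H-v_L)<0,$$

where $X_M$ is computed from the latest $M$ arrivals. The progress made in each successful block thus lasts until the end of the window, at which point $G$ is maximal.

It follows that there is $\zeta\to0$ such that, for every $n>H$, the $n$-th arrival finds $a\le x$ with probability at most $\zeta$. Counting these arrivals up to day $D$, in a given market,

$$p\sum_{d\le D}P(a^d\le x)\le H+2pD\zeta+o(D).$$

The last term bounds the expected number of arrivals in excess of $2pD$. Hence $\overline P(a\le x)\le2\zeta\to0$. □

Let $\sigma^2=g(1-g)(v_H-v_L)^2$ be the variance of the asset value given an arrival. Since $\Psi''(0)=\sigma^2/2$,

$$a^C-a^*(\theta)\sim\sigma\sqrt\theta\qquad\text{as }\theta\to0 .$$

Intuitively, a recovery takes about $J$ trades. The AMMs therefore behave as if their cost were the most optimistic estimate they had formed during roughly the last $J$ trades.

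## 5 Results for Many Market Makers

We now hold the market and the grid fixed and let the number of dealers grow.

**Proposition 3.** *Fix all parameters except $N$, and suppose that all $N\ge2$ dealers are CF-AMMs. There is a constant $C$, independent of $N$, such that*

$$\overline P(a>\alpha_1)\le\frac{(C\log N)^{2J}}{N}.$$

*Proof.* The constant $C$ may change from line to line. We may assume that $N$ is large enough that $hm-R/N\ge hm/N$.

Fix a window of $\lfloor N/2\rfloor$ days and one dealer, whose quote on day $d$ is $a_i^d$. Follow this dealer from the start of the window through its first sale, or to the end of the window if it does not sell. Within this period, define

$$S_j=\{d:a^d>\alpha_j\},\qquad W_j=\{d:a^d=\alpha_j<a_i^d\},\qquad U_j=\bigcup_{l>j}(S_l\cup W_l).$$

Note that $U_{J-1}$ is empty. Statements about updates below exclude the last day of the period, so (U2) does not apply. Outside $S_j\cup W_j$, the value $q(\alpha_j)$ is multiplied by $\beta$ or $\kappa$. Outside $S_j$, its update $q\mapsto q'$ satisfies

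$$q'\ge\min\{q,-R/N\}. \tag{6}$$

Call a day in $S_j\cup W_j$ a *revival* if it ends with $q(\alpha_j)\ge hm/N$.

*Step 1: revivals are few.* Consider a maximal run of days outside $U_j$. After its $t$-th day, all asks above $\alpha_j$ have values at most $R\beta^t$. Suppose that this day is a revival and that $s$ days intervene before the next day of $S_j\cup W_j$ in the run. On that later day the dealer quotes above $\alpha_j$, so

$$R\beta^t\ge\kappa^s\,hm/N .$$

For $t\ge C\log N$ this forces $s\ge t/C$. Revival dates thus grow geometrically from that point, and the run contains at most $C\log N$ of them. The total number of revivals is at most $C(1+|U_j|)\log N$.

*Step 2: a counting inequality.* Call a day *good* if a buyer arrives and the asset value is $v_L$, which has probability $pg$. Let $K=\lceil R/(hm)\rceil+1$, and group the days of $S_j$ into consecutive blocks of $K$. Membership in $S_j$ is determined before the trader is drawn. Completing an unfinished block with independent draws, each block begun is entirely good with conditional probability $(pg)^K$. Therefore

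$$E|S_j|\le K(pg)^{-K}\big(2+E[\text{number of entirely good blocks}]\big), \tag{7}$$

where we count only blocks completed before the last day. The same inequality holds for $W_j$.

*Step 3: bounding $S_j$.* A good day in $S_j$ gives $q'\ge\min\{q,0\}+hm$. It is a revival if it starts with $q\ge-R/N$. If all $K$ days of an entirely good block started below $-R/N$, then (6) would imply that the last of them starts at or above $-R+(K-1)hm\ge0$, a contradiction. Every such block thus contains a revival. By (7) and Step 1,

$$E|S_j|\le C(1+E|U_j|)\log N .$$

*Step 4: bounding $W_j$.* A good day in $W_j$ gives $q'\ge\beta q+hm/N$. Call it a *repair* if it starts with $q<-R/N$. By (1) and (6), each stretch without a day of $S_j$ contains at most $1+\log N/|\log\beta|$ repairs.

Consider an entirely good block of $W_j$ that contains no repair and is not interrupted by a day of $S_j$. It starts with $q\ge-R/N$, and each of its days gives $q'\ge\min\{q,0\}+hm/N$. Between its days, $q$ only shrinks towards zero. Its last day is therefore a revival.

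The number of entirely good blocks is thus at most the number of revivals and repairs plus $|S_j|$. By (7),

$$E|W_j|\le C\big(1+E|U_j|+E|S_j|\big)\log N .$$

*Step 5: conclusion.* Steps 3 and 4 yield $1+E|U_{j-1}|\le(C\log N)^2(1+E|U_j|)$. Iterating from $j=J-1$ gives $E|S_1|\le(C\log N)^{2J}$ for every dealer.

At least $N/2$ dealers make no sale in the window. For each of them, $S_1$ consists of all days in the window with $a^d>\alpha_1$. Summing over dealers, the expected number of such days is at most $2(C\log N)^{2J}$. Dividing by the length of the window proves the result. □

Here the asymmetry operates across dealers. A favorable trade advertises lower asks to all of them. An unfavorable trade imposes a loss on only one of the dealers quoting the market ask, and the others have no reason to discard it.

## 6 Choosing an Algorithm

Suppose that $N\ge2$ firms each choose a B-AMM or a CF-AMM, with the same constant learning rate. Initial values are independent and identically distributed across firms, and all firms break ties between values by the same rule. A firm's payoff is $\overline E$ of its daily profit on both sides of the market.

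**Proposition 4.** *Fix $\lambda\in(0,1)$, $\rho\in(0,1]$, $R$, the asset distribution, $g$, and the endpoints of the grids.*

*(i) There are $J_0$ and $c>0$ such that, if $J\ge J_0$ and $p\le c/J$, the B-AMM is strictly dominant for every $N$. In the unique equilibrium, asks are eventually at least $v_H$ and bids at most $v_L$, almost surely.*

*(ii) For any fixed $J$ and $p$, adoption of the CF-AMM by all firms is not an equilibrium when $N$ is sufficiently large.*

*Proof.* We first show, by the argument behind Proposition 1 of GJS, that a B-AMM makes no long-run loss against any rivals. Fix $\alpha<v_H$. At each of its sales at $\alpha$, the asset value is $v_H$ with conditional probability $1-g>0$. If it sold infinitely often at $\alpha$, it would almost surely suffer $k$ consecutive losses there, where $\kappa^kR<\lambda(v_H-\alpha)$. Then $q(\alpha)$ would be negative and $\alpha$ would never be quoted again.

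The same holds for bids. A B-AMM therefore makes only finitely many losses, and the lower limit of its average expected profit is non-negative.

Given a market ask $a\le v_H$, the dealers' total expected profit on the ask side is $p(a-a^C)$. For $a>v_H$ it is smaller than this expression, since informed buyers decline trades that would benefit the dealers. Hence the CF-AMMs jointly earn at most $p(\overline E[a]-a^C)$ on this side.

In case (i), choose $J_0$ and $c$ so that the bound in Proposition 1 is below $a^C-\alpha_1$. The CF-AMMs' joint profit on the ask side is then negative whenever at least one is present. The arrival probability of sellers is a fixed multiple of $p$, so $J_0$ and $c$ can be chosen to give the same conclusion for bids. By symmetry, each CF-AMM has a strictly negative payoff in every profile. This proves strict dominance. The claim about quotes is Proposition 1 of GJS, which applies because our initial values are non-negative.

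In case (ii), Proposition 3 gives $\overline E[a]<a^C$ for large $N$, and the corresponding inequality for bids. Every firm has a negative payoff and gains by switching to the B-AMM. □

As an example, take the price-inelastic calibration of GJS, with $v_L=98$, $v_H=102$, asks between 99.5 and 103, $\lambda=0.1$ and $\rho=0.6$. The competitive ask is 100.6. Change only the tick size and the frequency of orders, letting $J\to\infty$ and $pJ\to0$. With two CF-AMMs, the long-run average ask tends to 99.5 and the average loss per unit sold tends to 1.1. The same limits obtain with the original tick size and order frequency as the number of CF-AMMs grows.

For a given market and $N$, the strict payoff comparisons in Proposition 4 also hold over any sufficiently long finite horizon $D$. Over that horizon they apply to every learning schedule that equals $\lambda$ for the first $D$ days. This includes $\min\{\lambda,\lambda D/d\}$, which satisfies the Robbins–Monro conditions used by GJS.

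## 7 Discussion and Conclusions

With a constant learning rate and no experimentation, the two algorithms of GJS can err in opposite directions. Basic Q-learning settles where a sale can never lose. On fine grids with rare orders, or with many adopters, counterfactual updating spends almost all its time near the lowest admissible ask. The competitive result therefore cannot be extended to constant learning rates uniformly over markets, and neither can the conclusion that universal adoption is an equilibrium.

Our results have limits. They concern price-inelastic noise traders, and they do not cover persistent experimentation or the infinite-horizon behavior of declining learning rates. The constants in Propositions 1 and 3 are large, and Proposition 2 shows that, in its regime, a non-vanishing markdown requires a number of prices exponential in $1/\lambda$. We do not claim that the two-dealer calibration of GJS loses money. Their Figure C35 does report a mean ask of 100.54, below the competitive 100.6, with four CF-AMMs and one B-AMM. That finding points in the direction of Proposition 3, although it lies outside its assumptions.

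Two questions remain open. The first is the limit price on a continuous grid when the order frequency and the number of dealers are held fixed. The second is the smallest number of adopters at which losses begin in a given market.
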